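# The price of pivotality in sign-based checks for quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lack-of-fit tests that use only the covariates and the residual signs, in a linear quantile regression with bounded regressors. The test of Maistre, Lavergne and Patilea is of this kind. It is asymptotically pivotal under heteroscedasticity and can be tuned to detect local alternatives at any rate slower than $n^{-1/2}$. We show that this cannot be pushed further. If a continuous covariate enters the model through an additive polynomial, the limiting powers of any pivotal sign test against two opposite root-$n$ alternatives add up to twice the level. We also find the exact cost of an accurate level. For a level error $\Delta_n\to0$, not below a small negative power of $n$, the smallest noncentrality detectable in all bounded directions is $\{2V/\mathbf K(1/V)\}\log(1/\Delta_n)$. Here $V$ bounds the heteroscedasticity and $\mathbf K$ is the complete elliptic integral. The lower bounds concern tests whose guarantees persist when the estimator is computed up to a tolerance $n^{-\theta}$, $1/2<\theta<1$. For the exact estimator, we prove both in the constant model, and the second in models with an intercept and continuous regressors that omit a continuous covariate.

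## 1 Introduction

A quantile regression is correctly specified when the sign of the error has the same prescribed law at every value of the covariates. Most lack-of-fit statistics are therefore built from residual signs. At the true parameter, their null law would not involve the errors. Estimation brings in the conditional error density, which is unknown.

The literature deals with this in two ways. Tests based on cumulative sums detect alternatives of order $n^{-1/2}$, but their null limit depends on the density. The calibration of He and Zhu (2003) is designed for homoscedastic errors. Escanciano and Goh (2014) estimate the density, and Conde-Amboage et al. (2015) use the absolute residuals in a wild bootstrap. Smoothing tests, such as those of Zheng (1998) and Horowitz and Spokoiny (2002), make the estimation effect negligible and accept a slower rate. Maistre, Lavergne and Patilea (2017, hereafter MLP) smooth a single covariate. Their statistic is asymptotically standard normal, and it detects alternatives of size $r_n$ if $nh^{1/2}r_n^2\to\infty$. The bandwidth $h$ may vanish arbitrarily slowly, but it must vanish.

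In this paper we ask whether that last gap can be closed by some other function of the signs. We work with linear models and bounded regressors, and the estimator may be computed up to a small tolerance. We obtain three results.

First, when a continuous covariate enters through an additive polynomial, an asymptotically pivotal sign test has no two-sided power at the rate $n^{-1/2}$ in any bounded direction. The range of rates obtained by MLP is thus the largest possible.

Second, a level error $\Delta_n$ forces $nr_n^2$ to be of order at least $\log(1/\Delta_n)$, provided $\Delta_n$ is not below a small negative power of $n$. We find the sharp constant and a test that attains it.

Third, no tolerance is needed in the constant model. For the second result, none is needed in models with an intercept and continuous regressors that omit a continuous covariate.

The closest general limitations we know of are due to Janssen (2000) and Escanciano (2009), who show that omnibus tests have appreciable root-$n$ power in only finitely many directions. This still lets the power in each direction approach one as the deviation grows. Our first result rules that out in every direction, for deviations of one sign or the other. The effect of heteroscedasticity on residual signs is known, see Pratt (1964) for the median test and Conde-Amboage et al. (2015) for regression. The use of analyticity to restrict similar tests is classical, see Linnik (1968), and Bei and Navjeevan (2026) prove a flatness property of similar tests in another setting. Quantitative analytic continuation gives minimax bounds in Polyanskiy et al. (2017). Our optimal test combines Zolotarev's extremal rational functions with the power enhancement idea of Fan et al. (2015).

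Section 2 presents the framework and the results. The proofs are in Section 3, after the references.

## 2 Limits of Sign-Based Lack-of-Fit Tests

### 2.1 Principle and Assumptions

We observe $n$ independent copies of $(Y,Z)$, with $Z\in\mathbb R^q$. The regressors $X=x(Z)\in\mathbb R^p$ are known functions of $Z$. Fix $\tau,\alpha\in(0,1)$, put $\sigma^2=\tau(1-\tau)$, and let
$$Y=X'\beta_0+r_n\delta(Z)+\varepsilon,\qquad \mathbb P(\varepsilon\le0\mid Z)=\tau. \tag{1}$$
The null hypothesis corresponds to $r_n=0$, and local alternatives to $0<r_n\to0$. The next two assumptions hold throughout.

**Assumption 1.** (a) The law of $Z$ is fixed and has no atoms. The vector $X$ is bounded and $\mathbb E[XX']=I$.

(b) The conditional density $f_\varepsilon(y\mid z)$ is bounded. With $f(z)=f_\varepsilon(0\mid z)$, we have $|f_\varepsilon(y\mid z)-f(z)|\le M|y|$ for some $M$, and $J=\mathbb E[fXX']$ is nonsingular.

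**Assumption 2.** The function $\delta$ is bounded, $\mathbb E[f\delta X]=0$ and $\mathbb E[f^2\delta^2]>0$.

The condition $\mathbb E[XX']=I$ is a normalization, and the orthogonality of $\delta$ is that of MLP. We measure the deviation by its drift and its noncentrality,
$$\mu=-\sqrt n\,r_nf\delta/\sigma,\qquad \lambda_n^2=\mathbb E[\mu^2].$$
We measure heteroscedasticity by
$$V(f)=\text{largest eigenvalue of }J^{-1}\mathbb E[f^2XX']J^{-1}\ \ge1 .$$
This is the largest ratio between the asymptotic variances of unweighted and optimally weighted quantile regression. For $V>1$, let $\mathcal N_V$ be the set of null laws with $V(f)\le V$.

Let $\widehat\beta$ be the estimator of Koenker and Bassett (1978) and $U_i(\beta)=\mathbb I\{Y_i\le X_i'\beta\}-\tau$. Fix $\theta\in(1/2,1)$ and put
$$\gamma=\min\{\theta-1/2,\ (1-\theta)/2\}.$$
A *version* of the estimator is any possibly randomized $\widetilde\beta$ with $|\widetilde\beta-\widehat\beta|\le n^{-\theta}$. The level and power proofs of MLP apply to all versions, since they use only the rate of the estimator.

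A *sign test* is a sequence of measurable functions $\phi_n\in[0,1]$ of $(Z_i,U_i(\widetilde\beta))_{i\le n}$, giving the probability of rejection. The test of MLP with normal critical values, or with their uniform bootstrap, is a sign test.

The lower bounds use one particular version $\beta^\circ$, a truncated quasi-posterior draw in the manner of Chernozhukov and Hong (2003). Put $\eta_n=n^{1/2-\theta}/\log n$. Given the data, $\beta^\circ$ has density proportional to
$$\exp\Big\{-\frac{|\sum_iX_iU_i(\beta)|^2}{2\sigma^2n\eta_n^2}\Big\}\quad\text{on the ball }|\beta-\widehat\beta|\le\sigma n^{-\theta}.$$

Our arguments rest on the following fact: seen through the signs, heteroscedasticity is a random misspecification of order $n^{-1/2}$. Let
$$A=fJ^{-1}X-X,\qquad \xi\sim N(0,I_p).$$
Write $\Pi_n(\nu)$ for the rejection probability when the errors are uniform on $[-\tau,1-\tau]$, independent of $Z$, and the drift is $\nu$.

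**Lemma 2.1.** *For every error law, uniformly over sign tests computed at $\beta^\circ$ and over deviations with $\sqrt n\,r_n\|\delta\|_\infty\le\log^2n$,*
$$\mathbb E\phi_n=\mathbb E\,\Pi_n(\mu+A'\xi)+O(n^{-\gamma}\log^Cn).$$

### 2.2 Behavior under Root-$n$ Alternatives

**Assumption 3.** Some covariate $W$ has a continuous conditional distribution given the other covariates, and $X$ is a polynomial in $W$ whose leading coefficient is a nonzero constant vector. The lower coefficients may depend on the other covariates.

This covers the constant model and any model with an additive linear or polynomial term in $W$. It is used only for the next theorem.

**Theorem 2.2.** *Let Assumptions 1 to 3 hold. Let $\phi_n$ be a sign test computed at $\beta^\circ$ such that $\mathbb E\phi_n\to\alpha$ under each law in $\mathcal N_V$, for some $V>1$. Then, for every error law and every $\delta$, its powers against the deviations $\pm n^{-1/2}\delta$ satisfy*
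$$\mathbb E_{\delta}\,\phi_n+\mathbb E_{-\delta}\,\phi_n\longrightarrow2\alpha .$$

The limiting power is thus at most $2\alpha$, however large $\delta$ is. By a diagonal argument, the same holds along some $r_n$ with $nr_n^2\to\infty$. So no single pivotal sign test detects all the rates that MLP reach by varying their bandwidth. The conclusion carries over to $\widehat\beta$ for any test whose rejection probabilities change by $o(1)$ with the version.

### 2.3 Level Error and Detection Boundary

We now ask how fast $nr_n^2$ must grow. Let
$$\Delta_n\to0,\qquad \Delta_n\ge n^{-\gamma'}\ \text{ for some }\gamma'<\gamma. \tag{2}$$
With $\theta=2/3$, any $\gamma'<1/6$ is allowed. Define
$$\kappa(V)=\frac{2V}{\mathbf K(1/V)},\qquad \mathbf K(k)=\int_0^1\frac{dx}{\sqrt{(1-x^2)(1-k^2x^2)}} .$$

**Theorem 2.3.** *Let Assumption 1 and (2) hold, and let $V>1$. There is a bounded function $a$ such that the directions $\delta_v=a(Z)X'v$, $|v|=1$, have the following property. Let $\phi_n$ be any sign test computed at $\beta^\circ$ with $\mathbb E\phi_n=\alpha+O(\Delta_n)$ under each law in $\mathcal N_V$. If the errors in (1) are independent of $Z$ and*
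$$\limsup_n\ \lambda_n^2/\log(1/\Delta_n)<\kappa(V),$$
*then the power against $r_n\delta_v$, averaged uniformly over $v$, tends to $\alpha$.*

Each $\delta_v$ satisfies Assumption 2, and $\lambda_n$ does not depend on $v$. By Fatou's lemma, the lower limit of the power is at most $\alpha$ in some fixed direction. The constant in $O(\Delta_n)$ may depend on the null law.

**Theorem 2.4.** *Let Assumptions 1 and 2 and (2) hold, and let $V>1$ and $\kappa>\kappa(V)$. There is a sign test, not depending on the law of $Z$, such that for every version of the estimator:*

*(a) $\mathbb E\phi_n=\alpha+o(\Delta_n)$ under each law in $\mathcal N_V$;*

*(b) $\mathbb E\phi_n\to1$ for every error law, every $\delta$ and every $r_n\to0$ with $\liminf_n\lambda_n^2/\log(1/\Delta_n)>\kappa$.*

Among tests whose guarantees hold for all versions, the boundary is therefore
$$\lambda_n^2=\kappa(V)\log(1/\Delta_n).$$
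For instance, $\kappa(2)\approx2.37$ and $\kappa(1.01)\approx0.60$, so even very mild heteroscedasticity has a substantial cost. Placing a threshold in the Gaussian tail of the least favorable null law would give the constant $2V$. The optimal test gains the factor $\mathbf K(1/V)>\pi/2$ by making level distortions cancel. It is randomized, and we regard it as a benchmark.

For comparison, with the bandwidth $h\asymp n^{-1/5}$ of their simulations, the guarantee of MLP requires $\lambda_n^2\gg n^{1/10}$. Theorem 2.4 gives level error $o(n^{-1/10})$ with $\lambda_n^2$ of order $\log n$.

The lower bounds say nothing against conservative tests, or against tests that also use the size of the residuals, as the wild bootstrap does.

### 2.4 Exact Minimization

**Theorem 2.5.** *Suppose that $X=(1,\widetilde X')'$, where $\widetilde X$ is absent or has a Lebesgue density, and that some covariate $W$ has a continuous conditional distribution given $X$. Then Theorem 2.3 holds with $\widehat\beta$ in place of $\beta^\circ$. If $X=1$, so does Theorem 2.2.*

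When $X=1$, $\widehat\beta$ denotes the $\lceil n\tau\rceil$th order statistic. In other models, the bounded vector $\sum_iX_iU_i(\widehat\beta)$ may carry information on $f$, and the tolerance serves to erase it. We do not know whether a test exploiting this remainder of the first-order conditions could beat our bounds.

## References

Bei, X. and M. Navjeevan (2026). Inference under first-order degeneracy. arXiv:2602.07377.

Chernozhukov, V. and H. Hong (2003). An MCMC approach to classical estimation. *J. Econometrics* 115, 293–346.

Conde-Amboage, M., C. Sánchez-Sellero and W. González-Manteiga (2015). A lack-of-fit test for quantile regression models with high-dimensional covariates. arXiv:1502.05815.

Escanciano, J. C. (2009). On the lack of power of omnibus specification tests. *Econometric Theory* 25, 162–194.

Escanciano, J. C. and S. C. Goh (2014). Specification analysis of linear quantile models. *J. Econometrics* 178, 495–507.

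Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9, 290–308.

Fan, J., Y. Liao and J. Yao (2015). Power enhancement in high-dimensional cross-sectional tests. *Econometrica* 83, 1497–1541.

He, X. and L.-X. Zhu (2003). A lack-of-fit test for quantile regression. *J. Amer. Statist. Assoc.* 98, 1013–1022.

Horowitz, J. L. and V. G. Spokoiny (2002). An adaptive, rate-optimal test of linearity for median regression models. *J. Amer. Statist. Assoc.* 97, 822–835.

Janssen, A. (2000). Global power functions of goodness of fit tests. *Ann. Statist.* 28, 239–253.

Koenker, R. and G. Bassett (1978). Regression quantiles. *Econometrica* 46, 33–50.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. American Mathematical Society.

Maistre, S., P. Lavergne and V. Patilea (2017). Powerful nonparametric checks for quantile regression. *J. Statist. Plann. Inference* 180, 13–29. arXiv:1404.0216.

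Polyanskiy, Y., A. T. Suresh and Y. Wu (2017). Sample complexity of population recovery. *Proc. Conference on Learning Theory*.

Pratt, J. W. (1964). Robustness of some procedures for the two-sample location problem. *J. Amer. Statist. Assoc.* 59, 665–680.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Sherman, R. P. (1994). Maximal inequalities for degenerate U-processes with applications to optimization estimators. *Ann. Statist.* 22, 439–459.

Zheng, J. X. (1998). A consistent nonparametric test of parametric regression models under conditional quantile restrictions. *Econometric Theory* 14, 123–138.

## 3 Proofs

Put $\ell=\log n$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. We write $\widetilde O(x_n)$ for a term bounded by $C\ell^Cx_n$ outside an event of negligible probability. Constants may depend on the law of $(\varepsilon,Z)$.

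The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P_Z)$, and $\mathcal H$ is the orthogonal complement of the components of $X$. Both $\mu$ and the components of $A$ lie in $\mathcal H$. Since $\mathbb E[AA']=J^{-1}\mathbb E[f^2XX']J^{-1}-I$, the vector $A_e=\mathbb E[Ae]$ satisfies
$$|A_e|^2\le(V(f)-1)\|e\|^2. \tag{3}$$

For a bounded function $e$, define the following functions of the covariates and signs:
$$S(e)=\frac1{\sigma\sqrt n}\sum_ie(Z_i)U_i,\qquad \mathcal E(e)=\exp\{S(e)-\|e\|^2/2\}.$$
We use the local parameter $b=\sqrt n(\beta-\beta_0)/\sigma$. We write $U_i[b]$ for the signs at $b$, and $S_b$ for the corresponding sums. The sum with $\mathbb I\{\varepsilon_i\le0\}-\tau$ in place of $U_i$ is $G_n(e)$. It is centered with variance $\|e\|^2$.

### 3.1 Proof of Lemma 2.1

We first need a Bahadur-type expansion with negligible exceptional probability. Put $\rho=\ell^3+\sqrt n\,r_n\|\delta\|_\infty=o(\sqrt n)$. Let $R(e)$ denote any term of the form
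$$\|e\|_\infty\widetilde O(n^{-1/4}\rho^{1/2})+\|e\|\,O(\rho^2n^{-1/2}).$$

**Lemma 3.1.** *We have $J\widehat b=-G_n(X)+R(X)$. Uniformly over $|b|\le2\rho$,*
$$S_b(X)=J(b-\widehat b)+\widetilde O\big(n^{-1/4}|b-\widehat b|^{1/2}+\rho^2n^{-1/2}\big). \tag{4}$$
*For bounded $e\in\mathcal H$ and signs computed at any version,*
$$S(e)=G_n(e-A_e'X)+\langle e,\mu\rangle+R(e)+\|e\|\,O(n^{1/2-\theta}). \tag{5}$$

**Proof.** By Assumption 1(b), for $|b|\le2\rho$,
$$\mathbb ES_b(e)=\langle e,fX'b+\mu\rangle+\|e\|\,O(\rho^2n^{-1/2}).$$
The signs $U_i[b]$ and $U_i[b']$ differ with probability at most $C|b-b'|/\sqrt n$. Apply Bernstein's inequality to all pairs in a grid of mesh $n^{-1/2}$, which has polynomially many points. The centered increment of $S_b(e)$ between $b$ and $b'$ is then
$$\|e\|_\infty\widetilde O(n^{-1/4}|b-b'|^{1/2}+n^{-1/2}). \tag{6}$$
The number of signs that change within a given grid cell is binomial with bounded mean. It is therefore $\widetilde O(1)$ for all cells at once, and (6) holds for all $b,b'$ in the ball.

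The same argument compares $S_b$ with $G_n$, whose summands differ with probability at most $C\rho/\sqrt n$. Hence, uniformly in $b$,
$$S_b(e)=G_n(e)+\langle e,fX'b+\mu\rangle+R(e). \tag{7}$$

Outside a negligible event, $|G_n(X)|\le\ell$ and $R(X)=o(\rho)$, so $b'S_b(X)>0$ on $|b|=\rho$. As $S_b(X)$ is a positive multiple of a subgradient of the convex criterion, $|\widehat b|\le\rho$. Almost surely, no $\beta$ makes more than $p$ residuals vanish. The first-order condition thus gives $S_{\widehat b}(X)=O(n^{-1/2})$.

The expansion of $\widehat b$ now follows from (7), and (4) follows from (6). Evaluating (7) at $\widetilde b=\widehat b+O(n^{1/2-\theta})$ gives (5), because $J^{-1}\mathbb E[fXe]=A_e$ for $e\in\mathcal H$. ∎

**Lemma 3.2.** *There are measures $Q_n$ on the space of covariates and signs, depending neither on the error law nor on the deviation, with the following property. Put $\pi_n(\nu)=\int\phi_n\,\mathcal E(\nu)\,dQ_n$. Uniformly over sign tests at $\beta^\circ$ and deviations with $\rho\le2\ell^3$,*
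$$\mathbb E\phi_n=\mathbb E\big[\pi_n(\mu+A'\xi)\,\mathbb I\{|\xi|\le2\ell\}\big]+\widetilde O(n^{-\gamma}). \tag{8}$$

**Proof.** *i) Removing the estimator.* Let $w$ be the $N(0,\eta_n^2I)$ density and $\mathcal B=\{b:|Jb|\le2\ell\}$. The conditional density of $b^\circ$ is proportional to $w(S_b(X))$ on the ball $|b-\widehat b|\le\ell\eta_n$. Outside a negligible event, this ball lies in $\mathcal B$.

On the ball, the remainder in (4) is $\eta_n\widetilde O(n^{-(1-\theta)/2})$, so
$$w(S_b(X))=w(J(b-\widehat b))\{1+\widetilde O(n^{-\gamma})\}.$$
The normalizing integral is therefore $\{1+\widetilde O(n^{-\gamma})\}/\det J$. On the rest of $\mathcal B$, (4) gives $|S_b(X)|\ge c\ell\eta_n$, so $w(S_b(X))$ is negligible. Since $w\le Cn^{p/2}$, the exceptional events also contribute negligibly. Thus
$$\mathbb E\phi_n=\det J\int_{\mathcal B}\mathbb E\big[\phi_n(Z,U[b])\,w(S_b(X))\big]\,db+\widetilde O(n^{-\gamma}). \tag{9}$$

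*ii) Change of measure.* Let $P_0$ be the law of $(Z,U)$ when $U+\tau$ is Bernoulli$(\tau)$ and independent of $Z$. Fix $b\in\mathcal B$ and put $\nu=fX'b+\mu$. The $P_0$-density of one pair $(Z,U[b])$ is
$$1+U\nu(Z)/(\sigma\sqrt n)+\widetilde O(n^{-1}),$$
uniformly in $(Z,U)$. The function $\exp\{U\nu(Z)/(\sigma\sqrt n)-\|\nu\|^2/2n\}$ has the same expansion, and its integral is $1+\widetilde O(n^{-3/2})$.

After normalizing the latter, we have two probability densities whose log-ratio is uniformly $\widetilde O(n^{-1})$. The mean of this log-ratio is then $\widetilde O(n^{-2})$ under either density. By Hoeffding's inequality, the ratio of the $n$-fold products is $1+\widetilde O(n^{-1/2})$ under either product law. Up to a negligible term, the expectation inside (9) equals
$$\{1+\widetilde O(n^{-1/2})\}\int\phi_n\,w(S(X))\,\mathcal E(\nu)\,dP_0^n .$$

*iii) Factorization.* Substitute $\xi=Jb$. Then $\nu=X'\xi+(\mu+A'\xi)$ is an orthogonal decomposition, and
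$$\mathcal E(\nu)=e^{S(X)'\xi}\,e^{-|\xi|^2/2}\,\mathcal E(\mu+A'\xi).$$
When $|S(X)|\le\ell\eta_n$, the first factor is $1+\widetilde O(n^{-\gamma})$. Otherwise $w(S(X))e^{2\ell|S(X)|}$ is uniformly negligible, while $\int\mathcal E(\mu+A'\xi)\,dP_0^n\le2$. So the first factor can be dropped.

Take $dQ_n=(2\pi)^{p/2}w(S(X))\,dP_0^n$. The relative errors become absolute errors because $\mathbb E\phi_n\le1$. This gives (8). ∎

For errors independent of $Z$ we have $A=0$. Hence, uniformly over $\nu\in\mathcal H$ with $\|\nu\|_\infty\le\ell^3$,
$$\Pi_n(\nu)=\pi_n(\nu)+\widetilde O(n^{-\gamma}),\qquad\int\mathcal E(\nu)\,dQ_n=1+o(1). \tag{10}$$
The second relation is the case $\phi_n=1$ of the first. Lemma 2.1 follows from (8) and (10).

### 3.2 Proof of Theorem 2.2

Let $P_n^*$ be the law of the covariates and signs under the null with uniform errors. As (8) is uniform over tests, $Q_n-P_n^*$ tends to zero in total variation. By (5), $S(e)=G_n(e)+o_{\mathbb P}(1)$ under this null, for every bounded $e\in\mathcal H$.

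Take an orthonormal basis $(e_j)$ of $\mathcal H$ made of bounded functions. By tightness, any subsequence has a further subsequence along which, under $P_n^*$,
$$(\phi_n,S(e_1),S(e_2),\dots)\Rightarrow(\phi,G(e_1),G(e_2),\dots),$$
where $G$ is an isonormal process on $\mathcal H$. It is enough to prove the theorem along such a subsequence.

Approximation in $L^2$ gives $(\phi_n,S(\nu))\Rightarrow(\phi,G(\nu))$ for every bounded $\nu\in\mathcal H$. Since $\mathcal E(\nu)^2=e^{\|\nu\|^2}\mathcal E(2\nu)$, (10) gives uniform integrability under $Q_n$. Therefore
$$\pi_n(\nu)\to\pi(\nu)=\mathbb E\big[\phi\,e^{G(\nu)-\|\nu\|^2/2}\big]=\sum_{m\ge0}\langle k_m,\nu^{\otimes m}\rangle .$$
Here the symmetric functions $k_m\in\mathcal H^{\otimes m}$ are the Wiener chaos kernels of $\mathbb E[\phi\mid G]$. They satisfy $\sum_m m!\|k_m\|^2\le1$ and $k_0=\alpha$. By (8), (10) and dominated convergence, for any error law and fixed drift,
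$$\mathbb E\phi_n\to\mathbb E\,\pi(\mu+A'\xi). \tag{11}$$

We claim that $k_m=0$ for all even $m\ge2$. Suppose not, and take the smallest such $m$ with $k_m\ne0$. Let $a$ be any bounded function. Dividing a uniform error by $1+ta(Z)$ gives a null law with $f=1+ta$, which belongs to $\mathcal N_V$ for small $t>0$. For this law,
$$A=t\{aX-\mathbb E[aXX']X\}+O(t^2),$$
and the term in braces is the projection of $aX$ on $\mathcal H$.

In $\mathbb E\pi(A'\xi)$ the odd terms vanish by symmetry. The terms of order $j>m$ sum to $O(t^{m+1})$, because $\mathbb E|\xi|^j\le C^j\sqrt{j!}$. Hence (11) gives
$$\alpha=\alpha+t^m\,\mathbb E\big[k_m(Z_1,\dots,Z_m)\,H_m\,a(Z_1)\cdots a(Z_m)\big]+O(t^{m+1}),$$
where $H_m=\mathbb E_\xi\prod_{j\le m}X_j'\xi$. So the symmetric function $k_mH_m$ is orthogonal to every $a^{\otimes m}$. By polarization it vanishes.

Under Assumption 3, $H_m$ is a polynomial in $W_1,\dots,W_m$ given the other covariates. Its leading coefficient is $\mathbb E(c'\xi)^m>0$, where $c$ is the leading coefficient of $X$. The $W_j$ are conditionally independent and have no atoms, so $H_m\neq0$ almost surely. Thus $k_m=0$, a contradiction.

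It follows that $\pi(\nu)+\pi(-\nu)=2\alpha$ for all $\nu$. Since $\xi$ is symmetric, (11) proves the theorem. ∎

### 3.3 Proof of Theorem 2.3

Put $L=\log(1/\Delta_n)$, $\Lambda=[1/V,1]$ and $c_V=\kappa(V)/2$. On the half-plane $\Re u>0$, define
$$\omega(u)=\frac1{\mathbf K(1/V)}\,\Re\int_0^u\frac{dz}{\sqrt{(V^{-2}-z^2)(1-z^2)}},$$
with the root positive at zero and cut along $\pm\Lambda$. The differential is purely imaginary along $\Lambda$ and along the imaginary axis, and the integrand is $O(z^{-2})$ at infinity. So $\omega$ is single-valued and continuous, and it is harmonic off $\Lambda$. It equals 1 on $\Lambda$ and vanishes on the imaginary axis and at infinity. Hence $0<\omega\le1$. Near zero the integral is an odd power series with real coefficients, so
$$\omega(u)/\Re u\to V/\mathbf K(1/V)=c_V\qquad(u\to0). \tag{12}$$

We use two facts from Ransford (1995, Theorems 3.4.3 and 3.6.9).

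**(P1)** If subharmonic functions $h_n$ are locally uniformly bounded above, the upper regularization $h^*$ of $h=\limsup h_n$ is subharmonic and equals $h$ outside a polar set. If $h\le\varphi$ with $\varphi$ continuous, then $h_n\le\varphi+o(1)$ uniformly on compact sets.

**(P2)** Let a subharmonic function be bounded above on a domain with nonpolar boundary. If its upper limit is nonpositive at all boundary points outside a polar set, the function is nonpositive.

*i) A family of null laws.* Fix $s\in(0,1/V)$. By Lyapunov's convexity theorem, there is a set $\mathcal C$ with $\mathbb E[XX'\mathbb I\{Z\in\mathcal C\}]=sI$. Put
$$a=(\mathbb I_{\mathcal C}-s)/\sqrt{s(1-s)}.$$
Then $\mathbb E[aXX']=0$ and $\mathbb E[a^2XX']=I$. For $0\le t\le\sqrt{V-1}$, the function $f=1+ta$ is bounded away from zero. Dividing a uniform error by it gives a law in $\mathcal N_V$ with
$$J=I,\qquad A=taX,\qquad V(f)=1+t^2.$$

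*ii) The level as an analytic function.* Let $T=S(aX)\in\mathbb R^p$ and $\Omega=\{|T|\le\ell^2\}$. By (5), the complement of $\Omega$ has negligible probability under these null laws and under the alternatives of the theorem. For large $n$,
$$\int_\Omega e^{x'T-|x|^2/2}\,dQ_n\le2\qquad\text{for all }x\in\mathbb R^p. \tag{13}$$
Indeed, (10) applies when $|x|\le2\ell^2$, and otherwise the exponent is negative. Define the entire function
$$F_n(u)=\int_\Omega(\phi_n-\alpha)\,e^{(1-u)|T|^2/2}\,dQ_n=\sum_{j\ge0}F_{n,j}(1-u)^j .$$
For any $t\ge0$ and $u=1/(1+t^2)$,
$$\mathbb E_\xi\, e^{t\xi'T-t^2|\xi|^2/2}=u^{p/2}e^{(1-u)|T|^2/2}.$$
Together with (13), this gives
$$|F_n(u)|\le2\max\{1,(\Re u)^{-p/2}\}\qquad(\Re u>0). \tag{14}$$

Apply (8) to the tests $\phi_n\mathbb I_\Omega$ and $\mathbb I_\Omega$, and remove the truncation of $\xi$ by (13). Under the null law indexed by $t$, we get
$$\mathbb E\phi_n-\alpha=u^{p/2}F_n(u)+\widetilde O(n^{-\gamma}).$$
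By (2), $F_n(u)=O(e^{-L})$ at each point of $\Lambda$.

*iii) Propagation.* Let $h_n=L^{-1}\log|F_n|$. Its upper limit $h$ is at most 0 on the half-plane and at most $-1$ on $\Lambda$. Applying (P2) to $h^*+\omega$ off $\Lambda$ gives $h\le-\omega$. By (P1),
$$|F_n(u)|\le\exp\{-L(\omega(u)-o(1))\}$$
uniformly on compact subsets of the half-plane.

Choose $0<c_1<c_2<c_3<c_V$ with $\lambda_n^2/2\le c_1L$ for large $n$. For small $\varrho>0$, we have $\omega\ge c_3\varrho$ on the circle $|u-1|=1-\varrho$. Near zero this follows from (12). Outside a fixed neighborhood of zero, $\omega$ has a positive lower bound on the disc $|u-1|\le1$.

Fix such a $\varrho$ with $-c_2\log(1-\varrho)<c_3\varrho$. Cauchy's estimate gives, for some $c>0$ and large $n$,
$$\max_{j\le c_2L}|F_{n,j}|\le e^{-cL}.$$
Using (14) on the circle $|u-1|=j/(j+1)$, we also get $|F_{n,j}|\le6(j+1)^{p/2}$ for every $j$.

*iv) Power.* Under the alternatives, $A=0$ and $\mu=-\lambda_naX'v$. The average of $e^{\lambda v'T}$ over the unit sphere is
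$$\sum_{j\ge0}\frac{(\lambda^2|T|^2/4)^j}{j!\,(p/2)_j},$$
where $(\cdot)_j$ is the rising factorial. By (8), the average power minus $\alpha$ equals
$$\sum_{j\ge0}e^{-\lambda_n^2/2}\frac{(\lambda_n^2/2)^j}{j!}\cdot\frac{j!}{(p/2)_j}\,F_{n,j}+o(1).$$
We have $j!/(p/2)_j\le2j+1$, so the terms with $j\le c_2L$ contribute $O(Le^{-cL})$. The remaining terms are bounded by a polynomial moment of the tail beyond $c_2L$ of a Poisson law with mean at most $c_1L$. This tends to zero by Chernoff's bound. ∎

### 3.4 Proof of Theorem 2.4

We first build an approximate step function whose Gaussian means almost vanish.

**Lemma 3.3.** *Let $\kappa>\kappa(V)$. There are $\epsilon,C>0$ and, for all large $L$, a $C$-Lipschitz function $\psi=\psi_L$ on $\mathbb R$ such that:*

*(a) $-CL^{-2}\le\psi\le1+CL^{-2}$, and $\psi(x)\ge1-CL^{-2}$ when $x^2\ge\kappa L$;*

*(b) for $N$ standard normal, all $m\in\mathbb R$ and all $v\in[1-\epsilon,V]$,*
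$$|\mathbb E\psi(m+\sqrt vN)|\le C\exp\{-(1+\epsilon)L+Cm^2\}.$$

**Proof.** *i) A rational function.* The function $\omega$ is superharmonic on the half-plane, harmonic off $\Lambda$, and zero on the boundary. By the Riesz decomposition theorem (Ransford, 1995, Section 4.5), it is the Green potential of a finite positive measure $\varpi$ on $\Lambda$:
$$\omega(u)=\int\log\Big|\frac{z+u}{z-u}\Big|\,d\varpi(z).$$
By (12), $\int(2/z)\,d\varpi(z)=c_V$.

Fix $s>1$ and $c_1$ with $sc_V<c_1<\kappa/2$. Choose $O(L)$ points $u_j\in\Lambda$ whose counting measure, divided by $L$, converges weakly to $s\varpi$. Put
$$B(u)=\prod_j\frac{u_j-u}{u_j+u},\qquad D=\sum_j\frac2{u_j}=(sc_V+o(1))L .$$
Take $\epsilon<1/2$ so small that the closed $3\epsilon$-neighborhood $\Lambda'$ of $\Lambda$ lies in the half-plane and $s\omega>1+3\epsilon$ on it. On the boundary of $\Lambda'$, $L^{-1}\log|B|\to-s\omega$ uniformly. By the maximum principle, for large $L$,
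$$|B|\le e^{-(1+2\epsilon)L}\quad\text{on }\Lambda'. \tag{15}$$
For real $t$, $B(it)=\exp\{-2i\sum_j\arctan(t/u_j)\}$. Hence
$$|e^{iDt}B(it)-1|\le CL|t|^3. \tag{16}$$
Each factor of $B$ equals $-1+2u_j/(u_j+u)$. So $B$ is the Laplace transform of a finite signed measure $\mathsf m$ on $[0,\infty)$.

*ii) Construction of $\psi$.* Let $c_2=8V+\kappa$, and fix smooth functions $\chi_1,\chi_2$ with values in $[0,1]$. The first is 0 below $c_1$ and 1 above $\kappa/2$. The second is 1 below $c_2$ and 0 above $c_2+1$. Put
$$g_0(y)=\frac{\chi_1(y/L)\chi_2(y/L)}{\sqrt{2y}},\qquad g=g_0(\cdot+D)*\mathsf m .$$
Since $D<c_1L$ for large $L$, both $g_0(\cdot+D)$ and $g$ are supported in $(0,\infty)$.

We have $g_0(y)=L^{-1/2}\chi(y/L)$ for a fixed smooth $\chi$ with compact support. The Fourier transform of $g-g_0$ is thus $L^{1/2}\widehat\chi(Lt)\{e^{iDt}B(it)-1\}$. By (16) and Fourier inversion,
$$\|g-g_0\|_\infty+\|g'-g_0'\|_\infty\le CL^{-5/2}.$$
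With $y=x^2/2$, define
$$\psi(x)=\chi_1(y/L)+\chi_2(y/L)\,|x|\,\{g(y)-g_0(y)\}.$$
The second term is $O(L^{-2})$. Part (a) and the Lipschitz bound follow.

*iii) Gaussian means.* For $y\le c_2L$ we have $\psi(x)=|x|g(y)$. For $y>c_2L$, the difference between these two functions is at most
$$C(1+|x|)\le Ce^{-2L}(1+|x|)e^{x^2/8V}.$$
At $x=m+\sqrt vN$, the last expression has expectation at most $Ce^{-2L+Cm^2}$.

It remains to bound the mean of $|x|g(y)$. Let $u=1/v$, and let $\Gamma$ be the Laplace transform of $g$. This mean equals
$$\sqrt{2u/\pi}\;e^{-um^2/2}\int_0^\infty g(y)e^{-uy}\cosh(um\sqrt{2y})\,dy,$$
and the integral equals
$$\sum_{j\ge0}\frac{(-2u^2m^2)^j}{(2j)!}\,\Gamma^{(j)}(u).$$
On the half-plane, $|\Gamma|\le\|g_0\|_1|B|\le C\sqrt L\,|B|$. The disc of radius $\epsilon$ about $u$ lies in $\Lambda'$. By (15) and Cauchy's estimate,
$$|\Gamma^{(j)}(u)|\le Cj!\,\epsilon^{-j}e^{-(1+\epsilon)L}.$$
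Since $j!/(2j)!\le1/j!$, summing the series proves (b). ∎

*The test.* Let $L=\log(1/\Delta_n)$ and $d=\lceil\log L\rceil$. Enumerate as $e_1,e_2,\dots$ the rational linear combinations of indicators of rational boxes in $\mathbb R^q$, inserting zeros so that $\|e_j\|_\infty\le j$. This sequence is dense in $L^2(P_Z)$ for every $P_Z$.

Let $\widehat e_j$ be the least-squares residual of $e_j(Z_i)$ on $X_i$. With independent $N(0,I_d)$ vectors $\zeta$ and $\zeta'$, put
$$T_j=\frac{S(\widehat e_j)+\zeta_j/d}{\{n^{-1}\sum_i\widehat e_j(Z_i)^2+d^{-2}\}^{1/2}},\qquad\widehat\jmath=\arg\max_{j\le d}\,(T_j+d^2\zeta_j').$$
Reject with probability
$$\alpha+(1-\alpha)\,\psi(T_{\widehat\jmath})/\sup\psi,$$
which lies in $[0,1]$ for large $n$. Averaging over $\zeta$ and $\zeta'$ gives a sign test.

Let $e_j^\perp$ be the projection of $e_j$ on $\mathcal H$. Put $s_j^2=\|e_j^\perp\|^2+d^{-2}$ and $\bar e_j=e_j^\perp/s_j$, so that $\|\bar e_j\|\le1$ and $\|\bar e_j\|_\infty\le Cd^2$. By Hoeffding's inequality, the empirical second moments used above are within $\widetilde O(n^{-1/2})$ of their means. By (5),
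$$T_j=T_j^*+\langle\bar e_j,\mu\rangle+R(\bar e_j)+\widetilde O(\rho n^{-1/2}+n^{1/2-\theta}), \tag{17}$$
where
$$T_j^*=G_n(\bar e_j-A_{\bar e_j}'X)+\zeta_j/(ds_j).$$
By (3), the variance of $T_j^*$ is $1+|A_{\bar e_j}|^2\in[1,V(f)]$.

*Level.* The function $\Psi(x)=\mathbb E[\psi(T_{\widehat\jmath})\mid T=x]$ is bounded and Lipschitz, uniformly in $n$. Indeed, $\psi$ has these properties, and the laws of $\widehat\jmath$ at $x$ and $x'$ are within $|x-x'|/d^2$ in total variation. Under the null, (17) gives
$$\mathbb E\Psi(T)=\mathbb E\Psi(T^*)+\widetilde O(n^{-\gamma}).$$
Convolving $\Psi$ with $N(0,n^{-1/3}I_d)$ changes it by $\widetilde O(n^{-1/6})$ and bounds its third derivatives by $\widetilde O(n^{1/3})$. Lindeberg's replacement argument then lets us treat $T^*$ as Gaussian, at a total cost of $\widetilde O(n^{-1/6})$. Note that $\gamma\le1/6$.

The covariance matrix of this Gaussian vector has norm at most $dV$. Condition on $T^*+d^2\zeta'$, which determines $\widehat\jmath$. The conditional mean $m_j$ of $T_j^*$ is a centered normal variable with variance at most $(dV)^2/d^4=V^2/d^2$. The conditional variance lies in $[1-V^2/d^2,V]$. By Lemma 3.3(b),
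$$|\mathbb E\Psi(T^*)|\le Ce^{-(1+\epsilon)L}\sum_{j\le d}\mathbb Ee^{Cm_j^2}=O(d\Delta_n^{1+\epsilon})=o(\Delta_n).$$
Together with (2), this proves (a).

*Power.* Under the alternatives, $\lambda_n\to\infty$, $\lambda_n=o(\sqrt n)$ and $\rho\le\ell^3+C\lambda_n$. So the remainders in (17) are $o_{\mathbb P}(\lambda_n)$, uniformly in $j\le d$. Moreover,
$$\max_j|T_j^*|+d^2\max_j|\zeta'_j|=O_{\mathbb P}(d^3)=o_{\mathbb P}(\lambda_n).$$
The function $\mu/\lambda_n$ is a fixed unit vector of $\mathcal H$. By density, $\max_{j\le d}\langle\bar e_j,\mu\rangle/\lambda_n\to1$. Hence $T_{\widehat\jmath}/\lambda_n\to1$ in probability, and Lemma 3.3(a) proves (b). ∎

### 3.5 Proof of Theorem 2.5

We show that Lemma 3.2 holds for $\widehat\beta$, with another choice of $Q_n$, whenever $\mathbb E[f\mid X]$ is constant. This is enough. If $X=1$, the condition always holds. In general, take $\mathcal C=\{F_{W\mid X}(W\mid X)\le s\}$ in the proof of Theorem 2.3. Then $\mathbb E[a\mid X]=0$, and every law used in that proof satisfies the condition.

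We follow the finite-sample calculation of Koenker and Bassett (1978). For a set $\mathbf i$ of $p$ indices, let $X_{\mathbf i}$ be the corresponding design matrix, and put
$$\mathcal P_{\mathbf i}=\Big\{\sum_{j\in\mathbf i}t_jX_j:0\le t_j<1\Big\},\qquad M(\beta)=\sum_iX_iU_i(\beta).$$
By the subgradient condition, the fit $\beta$ through the observations in $\mathbf i$ is a minimizer exactly when $M(\beta)$ lies in the closure of $\mathcal P_{\mathbf i}$. It is the only minimizer when $M(\beta)$ lies in the interior.

For $p\ge2$ the boundary has probability zero. Indeed, for each fixed sign pattern, each coordinate $t_j$ of $M(\beta)$ is a nonconstant affine function of any $\widetilde X_i$ with $i\notin\mathbf i$. For $p=1$ the half-open interval selects the $\lceil n\tau\rceil$th order statistic. In both cases exactly one $\mathbf i$ qualifies, almost surely.

Let $f_j$ and $F_j$ be the conditional density and distribution function of $Y_j$ at $X_j'\beta$. For $b\in\mathcal B$, we have $f_j=f(Z_j)+\widetilde O(n^{-1/2})$ and $F_j\ge\tau/2$. Change variables from $(Y_j)_{j\in\mathbf i}$ to $b$, and insert the factors $\mathbb I\{Y_j\le X_j'\beta\}/F_j$, which have conditional mean one. Up to a negligible term,
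$$\mathbb E\phi_n=\sigma^pn^{-p/2}\binom np\int_{\mathcal B}\mathbb E\big[\phi_n(Z,U[b])\,\Upsilon_b(M(\beta))\big]\,db, \tag{18}$$
where
$$\Upsilon_b(y)=\binom np^{-1}\sum_{\mathbf i}|\det X_{\mathbf i}|\,\mathbb I\{y\in\mathcal P_{\mathbf i}\}\prod_{j\in\mathbf i}\frac{f_j\,\mathbb I\{Y_j\le X_j'\beta\}}{F_j}.$$

For fixed $b$, this is a U-process in $y$ with bounded kernel. By Cramer's rule, the sets $\{y\in\mathcal P_{\mathbf i}\}$ are defined by a fixed number of polynomial inequalities of bounded degree, so they form a VC class. The expected uniform deviation of such a U-process from its mean is $O(n^{-1/2})$ (Sherman, 1994). By the bounded differences inequality, the uniform deviation is $\widetilde O(n^{-1/2})$.

If $\mathbb E[f\mid X]=c$, then $\det J=c^p$. Thus, uniformly in $y$,
$$\Upsilon_b(y)=\det J\;\Upsilon(y)+\widetilde O(n^{-1/2}),\qquad \Upsilon(y)=\mathbb E\big[|\det X_{\mathbf i}|\,\mathbb I\{y\in\mathcal P_{\mathbf i}\}\big].$$
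Both $\Upsilon_b$ and $\Upsilon$ vanish for $|y|>C$.

The summands of $M(\beta)$ are independent, identically distributed and bounded, with covariance $\sigma^2I+o(1)$. Their characteristic function $\varphi$ therefore satisfies $|\varphi(t)|\le e^{-c'|t|^2}$ for $|t|\le c'$. The concentration inequality of Esseen (1968) gives
$$\mathbb P(|M(\beta)|\le C)\le C'\int_{|t|\le c'}|\varphi(t)|^n\,dt=O(n^{-p/2}).$$
Replacing $\Upsilon_b$ by $\det J\,\Upsilon$ in (18) thus costs $\widetilde O(n^{-1/2})$. We obtain (9) with
$$w(x)=\sigma^pn^{-p/2}\binom np\,\Upsilon(\sigma\sqrt n\,x).$$
This weight depends only on $n$, $\tau$ and the law of $X$. It is nonnegative, is bounded by $Cn^{p/2}$, and vanishes for $|x|>\ell\eta_n$ when $n$ is large. Steps ii) and iii) in the proof of Lemma 3.2 use nothing else about $w$, so (8) follows. ∎
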